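\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Which block structures force an eigenvalue in a dense digraph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the edges of a digraph run cyclically through three groups of vertices, its transition matrix has the cube roots of unity as eigenvalues. Klymko and Sanders used this to detect cyclic communities and proposed extending the method to the other directed triangles. We determine how large an eigenvalue is forced by each strongly connected pattern $H$ of connections between groups. Let $H$ be fixed and aperiodic, let $F$ be the largest length at which $H$ has no closed walk, and consider strongly connected digraphs with pattern $H$, $n$ vertices and minimum out-degree at least $\alpha n$. For small $\alpha$, the infimum of the second eigenvalue modulus is $\Theta(\alpha^{1/(F-2)})$ if $F\ge3$, is $\exp(-\Theta(1/\alpha))$ if $F=2$, and is zero otherwise. The examples are simple and regular, and the lower bounds tolerate noise polynomially small in $\alpha$. Of the four strongly connected triangles, only the directed 3-cycle forces an eigenvalue bounded away from zero at small fixed density. Moreover, every simple strongly connected digraph has the same nonzero spectrum as one at most five times larger whose edges follow a 3-cycle with one reciprocal edge.
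\end{abstract}

\section{Introduction}

Communities in a directed network are often defined by the way edges pass between groups of vertices rather than by the number of edges inside a group. Such a structure is summarized by a small digraph $H$, the \emph{pattern}, with one vertex for each group. Spectral methods look for the structure in the leading eigenpairs of a matrix associated with the network. For this to be reliable, the pattern has to produce an eigenvalue that stands apart from those near the origin.

For cyclic patterns this is guaranteed by the Perron--Frobenius theorem. Klymko and Sanders \cite{KS} used the eigenpairs of the transition matrix near roots of unity to find highly cyclic regions, and Van Lierde, Chow and Delvenne \cite{VCD} developed related algorithms and perturbation bounds. Cheeger inequalities for cyclic structure are available for Hermitian matrices built from the network \cite{LLPP,VZ}. The directed 3-cycle is only one of seven directed triangles, and \cite{KS} closes by proposing to extend its method to the other structures on three groups.

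The undirected theory suggests that this should be possible. By Hoffman's bound \cite{Ho}, the random walk on a regular $q$-colorable graph has an eigenvalue at most $-1/(q-1)$, whatever its size or degree; see \cite{AL,ETZ} for refinements. Nonnormal matrices are known to behave differently \cite{MS,Pa}. In particular, iterating the line digraph operation preserves the nonzero spectrum, and by a lemma of Boyle \cite{Bo} the result eventually maps to any aperiodic pattern that has closed walks of the required lengths. These examples are sparse, since each iteration multiplies the number of vertices of a regular digraph by its degree. They leave open what happens at the constant densities of the block models in \cite{KS}.

Here we answer this question for every strongly connected pattern. Let $\rho_H(\alpha)$ be the infimum of the second eigenvalue modulus of the transition matrix, over simple strongly connected digraphs with pattern $H$ in which every vertex points to at least an $\alpha$ fraction of the vertices. Let $F$ be the largest length at which $H$ has no closed walk, with $F=1$ if no length is missing and $F=\infty$ if $H$ is periodic. For fixed $H$ and all sufficiently small $\alpha$, we prove (Theorem~\ref{thm:main}) that
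\[
\rho_H(\alpha)=
\begin{cases}
1, & F=\infty,\\
\Theta\big(\alpha^{1/(F-2)}\big), & 3\le F<\infty,\\
\exp\big(-\Theta(1/\alpha)\big), & F=2,\\
0, & F=1.
\end{cases}
\]
The three strongly connected triangles with a reciprocal edge all fall in the last case. So the eigenvalue guarantee behind \cite{KS} does not extend to them, even for noiseless regular digraphs of linear degree.

The main work is a single construction that gives the upper bounds for all finite $F$, together with the lower bound for $F=2$. The first case is classical, and the lower bound for $F\ge3$ is the usual trace argument, whose undirected version for triangle-free graphs is sharp by \cite{Al}. That argument bounds no eigenvalue away from zero when $F=2$. There we adapt the subharmonic method that Kalton \cite{Ka89,Ka98} developed for commutators of trace-class operators. The three aperiodic cases parallel the different behavior of commutators in the Schatten classes with exponent below, at and above one \cite{An,Ka89,PT}.

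Section~\ref{sec:def} fixes notation. Section~\ref{sec:example} gives an explicit construction for the triangle with one reciprocal edge. Section~\ref{sec:pure} contains the general construction, and Section~\ref{sec:fuzzy} proves the lower bounds in the presence of noise. The two are combined in Section~\ref{sec:main}, and Section~\ref{sec:conc} lists some remaining questions.

\section{Definitions and Notation}\label{sec:def}

A digraph is \emph{simple} if it has no loops or multiple edges; reciprocal edges are allowed. Throughout, $G$ is a simple, strongly connected digraph on $n\ge2$ vertices with out-degrees $d_i$. Its \emph{transition matrix} $B$ has entry $1/d_i$ at each edge $(i,j)$ and zeros elsewhere. The eigenvalue $1$ of $B$ is simple, and $\rho(G)$ denotes the largest modulus of the other eigenvalues. We call $G$ \emph{$\alpha$-dense} if $d_i\ge\alpha n$ for all $i$, and \emph{regular} if all in- and out-degrees are equal.

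A \emph{pattern} is a strongly connected digraph $H$ with at least one edge, possibly with loops. Its number of vertices is $q$. A \emph{homomorphism} is a map of vertices that sends edges to edges.

\begin{definition}[Pure and fuzzy structure]
The digraph $G$ is \emph{purely $H$-structured} if it has a homomorphism to $H$ under which every edge of $H$ is the image of an edge. It is \emph{$H$-structured with noise $\delta$} if there is a map $V(G)\to V(H)$ that sends at most $\delta d_i$ of the out-edges of each vertex $i$ to non-edges of $H$. We set
\[
\rho_H(\alpha)=\inf\{\rho(G): G\text{ is $\alpha$-dense and purely $H$-structured}\}.
\]
\end{definition}

The infimum is over all $n$. The class is nonempty for $\alpha\le1/(2q)$, as one sees by doubling each vertex of $H$ and deleting loops. The noise is measured per vertex, as in \cite{KS}. Define
\[
F=F(H)=\sup\big(\{1\}\cup\{k\ge1: H\text{ has no closed walk of length }k\}\big).
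\]
Then $F=\infty$ exactly when $H$ is periodic. Every finite value $F$ occurs: take cycles of lengths $F+1,\dots,2F+1$ with one common vertex.

We write $\iota=\sqrt{-1}$. The norms $\|T\|_1$ and $\|T\|_2$ are the trace norm and the Frobenius norm. The standard matrix inequalities that we use are in \cite{Bh}. Two square matrices have the same nonzero eigenvalues, with algebraic multiplicity, if and only if their $k$th powers have the same trace for all $k\ge1$. We then say that they have the \emph{same nonzero spectrum}. Logarithms are natural.

\section{A Motivating Example}\label{sec:example}

Four of the seven directed triangles are strongly connected. They are $\Delta_0,\dots,\Delta_3$, where $\Delta_k$ is the cycle $0\to1\to2\to0$ with $k$ of its edges made reciprocal. We take the extra edge of $\Delta_1$ to be $1\to0$. Clearly $F(\Delta_0)=\infty$, while $F(\Delta_k)=1$ for $k=1,2,3$.

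The stateful graph of \cite{KS} gives a walker on $G$ a color that advances around $\Delta_0$ at every step. Its spectrum consists of three rotated copies of the spectrum of $G$. With the edge $1\to0$ available, we can instead make the color forget its initial value, and then no new nonzero eigenvalue appears. The mechanism is a synchronizing word, as in road coloring \cite{AGW}.

\begin{theorem}\label{thm:cover}
For every simple strongly connected digraph $G$ on $n\ge2$ vertices there are a simple strongly connected digraph $G'$ on at most $5n$ vertices and a surjection $\varpi:V(G')\to V(G)$ preserving out-degrees, with the following properties.
\begin{enumerate}
\item[(i)] $G'$ has a homomorphism to $\Delta_1$, and is purely $\Delta_1$-structured if $G$ is aperiodic.
\item[(ii)] The transition matrices $B'$ and $B$ have the same nonzero spectrum.
\item[(iii)] For $\lambda\ne0$, the right $\lambda$-eigenvectors of $B'$ are exactly the vectors $x\circ\varpi$, where $x$ is a right $\lambda$-eigenvector of $B$.
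\end{enumerate}
\end{theorem}

\begin{proof}
Let $V(G)=\{1,\dots,n\}$ and consider the triples $(i,\epsilon,a)$ with $i\in V(G)$, $\epsilon\in\{+,-\}$ and color $a\in\{0,1,2\}$. For each edge $(i,j)$ of $G$, give $(i,\epsilon,a)$ one out-edge, to $(j,\epsilon',a')$. Here $\epsilon'$ is the sign of $j-i$. Call the step a \emph{turn} if $(\epsilon,\epsilon')=(+,-)$. At a turn put $a'=a+1\bmod3$. At any other step put $a'=1$ if $a=0$, and $a'=0$ otherwise. In all cases $(a,a')$ is an edge of $\Delta_1$.

Let $G'$ be a strongly connected component that no edge leaves, and let $\varpi$ be the first coordinate. Then $G'$ is simple, and $\varpi$ is onto and preserves out-degrees. No edge enters a triple $(i,+,2)$, so $G'$ has at most $5n$ vertices.

A closed walk of $G$ based at $i$ induces a map $f$ on the six triples above $i$. Since $G$ has no loops, the walk repeated three times contains an ascent followed by a descent and one more step. These three steps are a non-turn, a turn and a non-turn. They reduce the set of possible colors to $\{0,1\}$, then $\{1,2\}$, then $\{0\}$. Hence $f^3$ is constant. So $f$ has exactly one fixed point, which lies in every nonempty invariant set and in particular in $G'$. Each closed walk of $G$ therefore lifts to exactly one closed walk of $G'$, with the same length and the same product of transition probabilities. This proves (ii).

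If $G$ is aperiodic then so is $G'$. The image of $G'$ is then a strongly connected aperiodic subgraph of $\Delta_1$, which must be all of $\Delta_1$. This proves (i). Finally, $B'(x\circ\varpi)=(Bx)\circ\varpi$, so the lifted vectors form an invariant subspace on which $B'$ acts as $B$. By (ii), $B'$ is nilpotent on the quotient, which gives (iii).
\end{proof}

Thus every planar embedding given by a right eigenvector of $G$ with nonzero eigenvalue also occurs, as a set of points, for a digraph whose edges all follow $\Delta_1$. The theorem makes no such claim for left eigenvectors.

\begin{example}[A hidden reciprocal triangle]\label{ex:complete}
Let $G$ be the complete digraph on $n\ge3$ vertices. Then $G'$ is purely $\Delta_1$-structured and $\frac{n-1}{5n}$-dense, and its only nonzero eigenvalues are $1$ and $-1/(n-1)$. Hence $\rho_{\Delta_1}(\alpha)=0$ for all $\alpha<1/5$.
\end{example}

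\section{The pure case}\label{sec:pure}

We now construct regular examples for an arbitrary aperiodic pattern. For $R\ge2$ put
\[
\kappa_1(R)=1,\qquad \kappa_2(R)=\log R,\qquad \kappa_F(R)=R^{F-2}\quad(F\ge3).
\]

\begin{theorem}\label{thm:construct}
Let $H$ be a pattern with $F=F(H)<\infty$. There is $c=c(H)>0$ such that for every $R\ge2$ some regular, purely $H$-structured digraph $G$ is $c/\kappa_F(R)$-dense and has $\rho(G)<1/R$. Each edge of $H$ is the image of at least a fraction $c$ of the edges of $G$.
\end{theorem}

We start from a fixed Markov chain with no cycle of length at most $F$, and attach a long weighted path that moves its nontrivial eigenvalues close to zero. The path is then stored in Fourier coefficients of the transition probabilities, instead of on separate vertices. Its cost in density is the sum of the squares of its weights, which is of order $\sum_{j\le R^F}j^{-2/F}$. This sum is the source of the three cases of $\kappa_F$.

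\subsection{A matrix with the required spectrum}

Put $\ell=F+1$ and
\[
Q(z)=\exp\Big(z+\frac{z^2}2+\dots+\frac{z^F}F\Big)=\sum_{t\ge0}a_tz^t,\qquad Q_N(z)=\sum_{t<N}a_tz^t .
\]
All $a_t$ are positive. The Weierstrass elementary factor $(1-z)Q(z)$ has derivative $-z^FQ(z)$, so it equals $1-\sum_{k\ge\ell}f_kz^k$ with $f_k=a_{k-\ell}/k>0$. Consequently, for $L\ge\ell$,
\begin{equation}\label{eq:trunc}
(1-z)Q_L(z)=1-\sum_{\ell\le k<L}f_kz^k-a_{L-1}z^L .
\end{equation}

\begin{lemma}\label{lem:zeros}
For $t\ge1$ we have $a_t\le e^{Ft}t^{-t/F}$. If $R\ge1$ and $N\ge(e^{F+1}R)^F$, then $Q_N$ has no zero in $|z|\le R$.
\end{lemma}

\begin{proof}
For $R\ge1$ and $|z|\le R$ we have $e^{-FR^F}\le|Q(z)|\le e^{FR^F}$. The first claim follows from $a_tt^{t/F}\le Q(t^{1/F})$. It gives $a_tR^t\le e^{-t}$ for $t\ge N$. Hence $|Q-Q_N|<e^{1-N}\le e^{-FR^F}\le|Q|$ on the disk.
\end{proof}

Let $p=\min\{f_k:\ell\le k\le2\ell+1\}$, so $0<p\le1$. Define the decreasing sequence
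\[
w_j=8e^F(L+j)^{-1/F}\qquad(j\ge0),
\]
where the integer $L\ge2\ell+2$ is fixed, depending only on $F$, so that
\begin{equation}\label{eq:L}
w_0\le\frac{p^2}{100},\qquad \sum_{t\ge L}t\,4^{-t}\le\frac p{100}.
\end{equation}

Let $\Gamma$ consist of directed cycles of lengths $\ell,\dots,L$, called \emph{petals}, which share a vertex $o$ and are otherwise disjoint. Let $v_k^+$ and $v_k^-$ be the successor and the predecessor of $o$ on petal $k$. Define a matrix $P$ supported on the edges of $\Gamma$ by $P(o,v_k^+)=f_k$ for $k<L$, by $P(o,v_L^+)=a_{L-1}$, and by weight $1$ on all other edges. It is stochastic, by \eqref{eq:trunc} at $z=1$. The vector $\pi$ equal to $1$ at $o$, and to $P(o,v_k^+)$ on the rest of petal $k$, satisfies $\pi P=\pi$.

Given $R\ge2$, let $N=\max\{L+1,\lceil(e^{F+1}R)^F\rceil\}$. For $j\ge1$, let $\sigma(j)$ be the vertex reached from $o$ after $j-1$ steps around petal $\ell$. Each integer $t$ with $L\le t<N$ has a unique representation
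\[
t=\ell+(j(t)-1)+k(t),\qquad j(t)\ge1,\quad j(t)\equiv1\pmod\ell,\quad \ell+2\le k(t)\le2\ell+1 .
\]
Note that $\sigma(j(t))=o$ and $j(t)\le t$. Put $e_t=a_t/(w_0w_1\cdots w_{j(t)-1})$. The denominator has at most $t$ factors, each in $[w_t,1]$, and $w_t\ge4e^Ft^{-1/F}$. So Lemma~\ref{lem:zeros} gives
\begin{equation}\label{eq:exit}
0<e_t\le4^{-t}.
\end{equation}
Add new states $g_1,\dots,g_N$, and extend $P$ to a real matrix $M$ whose new nonzero entries are
\begin{gather*}
M(v_\ell^-,g_1)=-w_0/f_\ell,\qquad M(v_{\ell+1}^-,g_1)=w_0/f_{\ell+1},\\
M(g_j,g_{j+1})=w_j\quad(1\le j<N),\qquad M(g_{j(t)},v_{k(t)}^+)=e_t\quad(L\le t<N).
\end{gather*}
The two entries in the first line are chosen so that
\begin{equation}\label{eq:cancel}
\sum_{v\in V(\Gamma)}\pi(v)M(v,g_1)=0 .
\end{equation}

\begin{lemma}\label{lem:M}
We have $\det(I-zM)=(1-z)Q_N(z)$. There is a real vector $r$ with $Mr=r$ such that $|r(v)-1|\le1/100$ on $V(\Gamma)$ and $\sum_j|r(g_j)|\le1/100$.
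\end{lemma}

\begin{proof}
The new path is entered from petals $\ell$ and $\ell+1$, and it exits into other petals. So every cycle in the support of $M$ passes through $o$. The determinant is therefore $1$ minus the sum, over cycles, of the weight times $z^{\text{length}}$. The petals give $(1-z)Q_L(z)$, by \eqref{eq:trunc}. For each $t$ there are two further cycles, one of length $t$ and weight $-a_t$, and one of length $t+1$ and weight $a_t$. Together they add $(1-z)a_tz^t$ to the determinant.

For the eigenvector, put
\[
r(g_j)=\sum_{t:\,j(t)\ge j}w_j\cdots w_{j(t)-1}\,e_t .
\]
For $k\in\{\ell,\ell+1\}$, let $r=1+M(v_k^-,g_1)r(g_1)$ on the vertices of petal $k$ other than $o$. Let $r=1$ on the rest of $\Gamma$. The equation $Mr=r$ holds at $o$ by \eqref{eq:cancel}, and elsewhere by definition. The bounds follow from \eqref{eq:L} and \eqref{eq:exit}, since $\sum_jr(g_j)\le\sum_t te_t$.
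\end{proof}

\subsection{Storing the path in Fourier coefficients}

Let $K=2^m$, with $m\ge1$ minimal subject to $K\ge w_0^{-2}\sum_{j=1}^Nw_j^2$. Since $N=O(R^F)$, we have
\begin{equation}\label{eq:K}
K=O\Big(\sum_{j=1}^Nj^{-2/F}\Big)=O(\kappa_F(R)),
\end{equation}
with constants depending only on $F$. For a word $u\in\{0,1\}^m$ and a bit $b$, let $u\circ b$ be obtained by deleting the first bit of $u$ and appending $b$. On
\[
\Omega=V(\Gamma)\times\{0,1\}^m\times\{-1,1\}^N
\]
define a stochastic matrix $W_0$ by
\[
W_0\big((v,u,x),(v',u\circ b,y)\big)=2^{-N}\cdot\tfrac12P(v,v'),
\]
with all other entries zero. It is the Kronecker product of $P$ with a primitive doubly stochastic matrix.

\begin{lemma}\label{lem:W}
There is a matrix $W$ on $\Omega$ such that $\frac12W_0\le W\le\frac32W_0$ entrywise and
\[
\det(I-zW)=(1-z)Q_N(z).
\]
For the eigenvalue $1$, it has the left eigenvector $(v,u,x)\mapsto\pi(v)$ and a right eigenvector with entries in $[\frac12,\frac32]$.
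\end{lemma}

\begin{proof}
\emph{Step 1: spreading the path over $K$ words.} Let $\beta_1\beta_2\cdots$ be a binary de Bruijn sequence \cite{dB}: it has period $K$, and each word of length $m$ starts exactly once in each period. Choose the starting point so that $\beta_1\cdots\beta_m=10\cdots0$. Let $J(u)$ be the set of $j\in\{1,\dots,N\}$ such that $u$ and $\beta_1\cdots\beta_j$ end in the same $\min(j,m)$ bits. Then
\begin{equation}\label{eq:closure}
1\in J(u\circ\beta_1),\qquad\text{and}\qquad j\in J(u),\ j<N\ \Longrightarrow\ j+1\in J(u\circ\beta_{j+1}).
\end{equation}
An index $j<m$ lies in $J(u)$ only if $u$ ends in a one followed by $j-1$ zeros, so there is at most one such index. The other indices in $J(u)$ form an arithmetic progression with difference $K$. For each term $j$ after the first, $w_j^2$ is at most the mean of $w_{j-K+1}^2,\dots,w_j^2$. Hence
\begin{equation}\label{eq:load}
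\sum_{j\in J(u)}w_j^2\le2w_0^2+\frac1K\sum_{j=1}^Nw_j^2\le3w_0^2 .
\end{equation}

Define a matrix $M'$ whose states are the pairs $(v,u)$ with $v\in V(\Gamma)$ and the pairs $(g_j,u)$ with $j\in J(u)$. Its entries are
\[
M'\big((s,u),(s',u\circ b)\big)=M(s,s')\chi(s',b),\qquad \chi(v,b)=\tfrac12,\quad\chi(g_j,b)=\one[b=\beta_j],
\]
and zero otherwise. Take a closed walk $s_0,\dots,s_k$ in the support of $M$, and bits $b_1,\dots,b_k$. There is exactly one sequence of words with $u_i=u_{i-1}\circ b_i$ and $u_k=u_0$. If all $\chi(s_i,b_i)$ are nonzero, then all $(s_i,u_i)$ are states of $M'$, by \eqref{eq:closure} and because the walk visits $o$. Since $\chi(s,0)+\chi(s,1)=1$, summing over the bits gives $\tr(M')^k=\tr M^k$. The same identity and \eqref{eq:closure} show that $(s,u)\mapsto r(s)$ is fixed by $M'$.

\emph{Step 2: a bounded kernel.} For $S\subseteq\{1,\dots,N\}$ write $x_S=\prod_{j\in S}x_j$. For $J\subseteq J(u)\setminus\{N\}$, use the Riesz product of Salem and Zygmund \cite{SZ},
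\[
\Psi_J(x,y)=2w_0\,\Im\prod_{j\in J}\Big(1+\frac{\iota w_j}{2w_0}\,x_jy_{j+1}\Big).
\]
By \eqref{eq:load}, $|\Psi_J|\le2w_0e^{3/8}\le3w_0$. Its expansion consists of $\sum_{j\in J}w_jx_jy_{j+1}$ and multiples of $x_Sy_{S+1}$ with $|S|\ge3$. Define
\[
W\big((v,u,x),(v',u\circ b,y)\big)=2^{-N}\big(\tfrac12P(v,v')+\Phi\big),
\]
with all other entries zero, where
\begin{gather*}
\Phi=\one[v'=o,\,b=\beta_1]\,M(v,g_1)\,y_1+\one[v=o]\sum_{j\in J(u)}\tfrac12M(g_j,v')\,x_j+\Psi_J(x,y),\\
J=\{j\in J(u):\ j<N,\ \sigma(j)=v,\ \sigma(j+1)=v',\ \beta_{j+1}=b\}.
\end{gather*}
By \eqref{eq:L} and \eqref{eq:exit},
\[
|\Phi|\le w_0/p+\sum_{t\ge L}4^{-t}+3w_0\le p/4 .
\]
Also, $\Phi$ vanishes unless $(v,v')$ is an edge of a petal of length at most $2\ell+1$, and on such edges $P(v,v')\ge p$. This proves the entrywise bounds on $W$.

\emph{Step 3: the spectrum.} Use the basis indexed by triples $(v,u,S)$, in which the basis vector equals $x_S$ on the block $(v,u)$ and vanishes elsewhere. In this basis, the entry of $W$ in row $(v,u,S)$ and column $(v',u\circ b,S')$ is the coefficient of $x_Sy_{S'}$ in $\frac12P(v,v')+\Phi$. Identify $(v,u,\emptyset)$ with the state $(v,u)$ of $M'$. For $j\in J(u)$, identify $(\sigma(j),u,\{j\})$ with $(g_j,u)$. The nonzero entries with $|S|,|S'|\le1$ are then exactly those of $M'$. Every other nonzero entry has $|S|\ge3$ and $S'=S+1$. A nonempty subset of $\{1,\dots,N\}$ can be shifted only finitely often, so $W$ is similar to the direct sum of $M'$ and a nilpotent matrix. Lemma~\ref{lem:M} and Step 1 now give the determinant.

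The fixed vector of $M'$ becomes
\[
(v,u,x)\longmapsto r(v)+\sum_{j\in J(u),\ \sigma(j)=v}r(g_j)x_j ,
\]
whose entries lie in $[\frac12,\frac32]$. Finally, the vector $\pi(v)$ is fixed by $W_0$ from the left. The last two terms of $\Phi$ vanish when summed over $x$, and the first vanishes when summed against $\pi(v)$, by \eqref{eq:cancel}. So this vector is also fixed by $W$.
\end{proof}

\subsection{Mapping to the pattern}

The short closed walks of $H$ need not share a vertex, so $\Gamma$ itself may have no homomorphism to $H$. We use the following result of Boyle \cite{Bo}; see also \cite[Section 10.3]{LM}.

\begin{lemma}[Boyle's extension lemma]
Let $X$ be a subshift and $Y$ a mixing shift of finite type. Suppose that the least period of each periodic point of $X$ is divisible by the least period of some periodic point of $Y$. Then every sliding block code from a subshift of $X$ to $Y$ extends to a sliding block code from $X$ to $Y$.
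\end{lemma}

Let $\Gamma^{(\nu)}$ be the $\nu$th iterated line digraph of $\Gamma$. Its vertices are the walks $\gamma=(\gamma_0,\dots,\gamma_\nu)$ in $\Gamma$, and $\gamma$ points to each walk of the form $(\gamma_1,\dots,\gamma_\nu,v)$. It is strongly connected and aperiodic, since $\Gamma$ is.

\begin{lemma}\label{lem:hom}
For some $\nu\ge1$ depending only on $H$, there is a homomorphism $\Gamma^{(\nu)}\to H$ that is onto the edges of $H$.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the shifts of bi-infinite walks in $\Gamma$ and in $H$. Since $H$ is strongly connected and aperiodic, $Y$ is a mixing shift of finite type. Every period $k$ in $X$ exceeds $F$, so $H$ has a closed walk of length $k$ and the divisibility condition holds.

For all large $k$, some closed walk of length $k$ in $H$ uses every edge. Choose such a $k$ of the form $i\ell+\ell+1$. Going $i$ times around petal $\ell$ and once around petal $\ell+1$ gives a point of $X$ with least period $k$. Map its orbit equivariantly to the orbit of the chosen walk of $H$, and extend this code to $X$. The extension is given by a rule on windows of $\nu+1$ consecutive vertices, for some $\nu\ge1$. Every finite walk in $\Gamma$ extends to a bi-infinite one, so this rule is the required homomorphism.
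\end{proof}

\begin{lemma}\label{lem:Z}
There are $c_1,C_1>0$, depending only on $H$, such that for every $R\ge2$ there is an irreducible stochastic matrix $Z$, with zero diagonal and stationary distribution $\mu$, satisfying the following.
\begin{enumerate}
\item[(i)] Every eigenvalue other than $1$ has modulus less than $1/R$.
\item[(ii)] $Z(s,s')\le C_1\kappa_F(R)\,\mu(s')$ for all states $s,s'$.
\item[(iii)] The support of $Z$ has a homomorphism to $H$ such that, for each edge of $H$, the sum of $\mu(s)Z(s,s')$ over its preimages is at least $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the states $(\gamma,u,x)$ with $\gamma\in V(\Gamma^{(\nu)})$, put
\[
\widehat W\big((\gamma,u,x),(\gamma',u',y)\big)=W\big((\gamma_\nu,u,x),(\gamma'_\nu,u',y)\big)
\]
if $(\gamma,\gamma')$ is an edge, and zero otherwise. The support is that of a Kronecker product of primitive matrices, so $\widehat W$ is irreducible. Its diagonal is zero because $\Gamma$ has no loops. Closed walks of $\Gamma$ lift uniquely to closed walks of $\Gamma^{(\nu)}$, so $\widehat W$ and $W$ have the same nonzero spectrum. The out-edges of $\gamma$ correspond bijectively to those of $\gamma_\nu$. Hence the right eigenvector of Lemma~\ref{lem:W} lifts to a right eigenvector $\hat r$ of $\widehat W$, with entries in $[\frac12,\frac32]$.

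Next define
\[
\zeta(\gamma,u,x)=\pi(\gamma_0)\sum\ \prod_{i=1}^\nu W(\omega_{i-1},\omega_i),
\]
where the sum is over $\omega_0,\dots,\omega_\nu\in\Omega$ such that $\omega_i$ has first coordinate $\gamma_i$ and $\omega_\nu=(\gamma_\nu,u,x)$. Since $\pi(v)$ is a left eigenvector of $W$, summing out $\omega_0$ shows that $\zeta\widehat W=\zeta$. With $W_0$ in place of $W$, the expression for $\zeta$ would equal $\pi(\gamma_0)\prod_iP(\gamma_{i-1},\gamma_i)$. So $\zeta$ is within a factor $2^\nu$ of this positive number, which does not depend on $R$.

Put $Z(s,s')=\widehat W(s,s')\hat r(s')/\hat r(s)$. It is stochastic, and $\mu$ is proportional to $\zeta\hat r$. Part (i) follows from Lemmas~\ref{lem:zeros} and~\ref{lem:W}. Up to factors bounded above and below in terms of $H$, every $\mu(s)$ equals $K^{-1}2^{-N}$ and every nonzero $Z(s,s')$ equals $2^{-N}$. With \eqref{eq:K}, this gives (ii). Each edge of $\Gamma^{(\nu)}$ lies under $2K4^N$ nonzero entries of $Z$, so (iii) follows from Lemma~\ref{lem:hom}.
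\end{proof}

\subsection{Passing to a simple regular digraph}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Take $Z$ from Lemma~\ref{lem:Z}. The matrix $\mu(s)Z(s,s')$ has total sum $1$, and each of its row sums equals the corresponding column sum. These are rational linear conditions, so it can be approximated arbitrarily well by a rational matrix with the same support and the same properties. After doubling $C_1$ and halving $c_1$, we may therefore assume that $Z$ and $\mu$ are rational.

Choose a rational $\alpha$ with $\frac12\le\alpha C_1\kappa_F(R)\le1$, and put $\theta_{ss'}=\alpha Z(s,s')/\mu(s')\in[0,1]$. Fix a positive integer $D$ such that all $D\mu(s)$ are integers. Let $n'\to\infty$ through integers such that all $\theta_{ss'}n'$ are integers.

There are sets $A_{ss'}\subseteq\mathbb Z/n'$ of size $\theta_{ss'}n'$ on which every nontrivial character has sum $o(n')$, uniformly in the character. To find them, select elements independently with probability $\theta_{ss'}$. By Hoeffding's inequality and a union bound, with positive probability all character sums, including the size, are within $O(\sqrt{n'\log n'})$ of their means. Then add or delete elements to correct the size.

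The vertices of $G$ are the triples $(s,i,z)$ with $1\le i\le D\mu(s)$ and $z\in\mathbb Z/n'$, so $n=Dn'$. Join $(s,i,z)$ to $(s',i',z')$ when $z'-z\in A_{ss'}$. There are no loops, since $A_{ss}=\emptyset$. The out-degrees and in-degrees are, respectively,
\[
n\sum_{s'}\mu(s')\theta_{ss'}=\alpha n\qquad\text{and}\qquad n\sum_s\mu(s)\theta_{ss'}=\alpha n .
\]
The edges from class $s$ to class $s'$ form a fraction $\mu(s)Z(s,s')$ of all edges. So Lemma~\ref{lem:Z}(iii) gives the claims about $H$.

The Fourier transform in $z$ splits the transition matrix into $n'$ blocks of size $D\times D$. The block of the trivial character has entries $Z(s,s')/(D\mu(s'))$, and so has the same nonzero spectrum as $Z$. All entries of the other blocks are $o(1)$. For large $n'$, the eigenvalue $1$ is therefore simple and all others have modulus less than $1/R$. A regular digraph for which $1$ is a simple eigenvalue is strongly connected, which completes the proof.
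\end{proof}

\section{The fuzzy case}\label{sec:fuzzy}

We now prove matching lower bounds, allowing some edges to violate the pattern. When $H$ has no closed walk of length two, the identity $\tr B^2=0$ is not enough, since many tiny eigenvalues could cancel the eigenvalue $1$. We use the stronger fact that whole diagonal blocks of $B^2$ vanish.

Fix a partition of the coordinates into $q$ parts, and let $\cE(T)$ be the block diagonal part of a matrix $T$. If $U$ is the diagonal matrix equal to $e^{2\pi\iota a/q}$ on part $a$, then
\begin{equation}\label{eq:pinch}
\cE(T)=\frac1q\sum_{j=0}^{q-1}U^jTU^{-j}.
\end{equation}
In particular $\|\cE(T)\|_1\le\|T\|_1$. The following Hermitian estimate uses the decomposition of Ando and Lin \cite{AL}. It is a truncated, noise-tolerant relative of the limiting case $p\to1$ of the $p$-energy bound in \cite{ETZ}.

\begin{lemma}\label{lem:herm}
Let $r>0$ and $\psi(t)=t\log(1+|t|/r)$. Every Hermitian matrix $X$ satisfies
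\[
|\tr\psi(X)|\le\|X\|_1\log q+\|\cE(X)\|_1\big(1+\log(1+\|X\|_1/r)\big).
\]
\end{lemma}

\begin{proof}
Write $X=X_+-X_-$ for the decomposition into positive and negative parts, and put $Y_\pm=\cE(X_\pm)$. Since $\psi$ is convex on $[0,\infty)$, equation \eqref{eq:pinch} gives $\tr\psi(Y_\pm)\le\tr\psi(X_\pm)$. It also gives $X_\pm\preceq qY_\pm$. The logarithm is operator monotone and $Y_\pm$ is block diagonal, so
\[
\tr\psi(X_\pm)\le\tr X_\pm\log(I+qY_\pm/r)=\tr Y_\pm\log(I+qY_\pm/r)\le\tr\psi(Y_\pm)+\|X\|_1\log q .
\]
Therefore $\tr\psi(X)=\tr\psi(X_+)-\tr\psi(X_-)$ is within $\|X\|_1\log q$ of $\tr\psi(Y_+)-\tr\psi(Y_-)$. The eigenvalues of $Y_\pm$ lie in $[0,\|X\|_1]$, where $0\le\psi'\le1+\log(1+\|X\|_1/r)$. By Lidskii's inequality, the two ordered lists of eigenvalues are at $\ell^1$ distance at most $\|Y_+-Y_-\|_1=\|\cE(X)\|_1$. The lemma follows.
\end{proof}

The next statement is a Hoffman-type bound that does not require normality. The idea of following a subharmonic function of the eigenvalues along the pencil $T+zT^*$ is Kalton's \cite[Section 2]{Ka98}.

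\begin{theorem}\label{thm:hoffman}
Let $T$ be a complex matrix that has the eigenvalue $1$ and satisfies $\|\cE(T)\|_1\le1/4$ for a partition into $q$ parts. Then $T$ has an eigenvalue $\lambda$ with
\[
\Re\lambda<0\qquad\text{and}\qquad|\lambda|\ge\exp\big(-(10+4\log q)\|T\|_1\big).
\]
\end{theorem}

\begin{proof}
Put $\tau=\|T\|_1\ge1$ and $r=\exp(-(10+4\log q)\tau)$. Suppose that every eigenvalue with negative real part has modulus less than $r$. Define
\[
h(\lambda)=2|\lambda|+(\Re\lambda)\log(1+|\lambda|/r).
\]
At $\lambda=se^{\iota\theta}\ne0$, its Laplacian is
\[
\frac2s+\frac{(3r+2s)\cos\theta}{(r+s)^2}\ge0 .
\]
Isolated points are removable for continuous subharmonic functions, so $h$ is subharmonic on $\mathbb C$.

Let $\Lambda(z)$ be the sum of $h$ over the eigenvalues of $T+zT^*$, with multiplicity. This function is continuous. Outside a finite set of $z$, the eigenvalues can be parametrized locally by holomorphic functions. So $\Lambda$ is subharmonic outside that set, and hence everywhere. By our assumption, $h$ is nonnegative at every eigenvalue of $T$. Thus $\Lambda(0)\ge h(1)\ge\log(1+1/r)$.

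On the unit circle, $T+e^{2\iota\theta}T^*=e^{\iota\theta}X$, where $X=e^{-\iota\theta}T+e^{\iota\theta}T^*$ is Hermitian. We have $\|X\|_1\le2\tau$ and $\|\cE(X)\|_1\le\frac12$. Lemma~\ref{lem:herm} gives
\begin{align*}
\Lambda(e^{2\iota\theta})=2\|X\|_1+\cos\theta\,\tr\psi(X)
&\le4\tau+2\tau\log q+\tfrac12\big(1+\log(1+2\tau/r)\big)\\
&\le(5+2\log q)\tau+\tfrac12\log(1+1/r).
\end{align*}
The last step uses $1+2\tau/r\le2\tau(1+1/r)$ and $1+\log(2\tau)\le2\tau$. Since $(5+2\log q)\tau=\frac12\log(1/r)$, the function $\Lambda$ is strictly less than $\Lambda(0)$ on the unit circle. This contradicts the maximum principle.
\end{proof}

\begin{remark}[The trace norm is needed]
In Example~\ref{ex:complete}, $(n-1)B'$ is a principal submatrix of a $6\times6$ block matrix whose nonzero blocks are strictly triangular all-ones matrices. The $j$th singular value of such a block is $O(n/j)$, so $\|B'\|_1=O(\log n)$. Since $\rho(G')=1/(n-1)$, the exponent in Theorem~\ref{thm:hoffman} is sharp up to a constant factor for $q=3$.
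\end{remark}

\begin{theorem}\label{thm:fuzzy}
Let $G$ be $\alpha$-dense and $H$-structured with noise $\delta$, where $H$ has $q$ vertices and no closed walk of length $k$.
\begin{enumerate}
\item[(i)] If $k\ge3$ and $\delta<\alpha/k$, then $B$ has an eigenvalue with $\Re(\lambda^k)<0$ and $|\lambda|\ge(\alpha-k\delta)^{1/(k-2)}$.
\item[(ii)] If $k=2$ and $\delta\le\alpha^2/64$, then $B$ has an eigenvalue with $\Re(\lambda^2)<0$ and $|\lambda|\ge e^{-(5+2\log q)/\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $B=B_0+B_1$, where $B_1$ holds the entries on the edges that violate the pattern. All entries of $B$, and hence of its positive powers, are at most $1/(\alpha n)$. The row sums of $B_1$ are at most $\delta$. Thus $\|B_0\|_2^2\le\|B\|_2^2\le1/\alpha$ and $\|B_1\|_2^2\le\delta/\alpha$.

(i) Every closed walk of length $k$ uses a violating edge, so $\tr B^k\le k\tr(B_1B^{k-1})\le k\delta/\alpha$. The eigenvalue $1$ contributes $1$ to this trace. Hence
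\[
\sum_{\lambda:\ \Re(\lambda^k)<0}|\lambda|^k\ge1-k\delta/\alpha>0 .
\]
By Schur's inequality $\sum_\lambda|\lambda|^2\le1/\alpha$, so some term of this sum has $|\lambda|^{k-2}\ge\alpha-k\delta$.

(ii) Partition the vertices by their images in $H$. Then $\cE(B_0^2)=0$. Since $B^2=B_0^2+B_0B_1+B_1B$, we get
\[
\|\cE(B^2)\|_1\le2\|B\|_2\|B_1\|_2\le2\sqrt\delta/\alpha\le\tfrac14 .
\]
Also $\|B^2\|_1\le\|B\|_2^2\le1/\alpha$. Apply Theorem~\ref{thm:hoffman} to $T=B^2$, whose eigenvalues are the squares of those of $B$.
\end{proof}

\section{The four regimes}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $H$ be a strongly connected pattern with $q$ vertices, and let $F=F(H)$. There are constants $\alpha_0,c,C>0$, depending only on $H$, such that the following hold for $0<\alpha\le\alpha_0$.
\begin{enumerate}
\item[(i)] If $F=\infty$, then $\rho_H(\alpha)=1$.
\item[(ii)] If $3\le F<\infty$, then $\alpha^{1/(F-2)}\le\rho_H(\alpha)\le C\alpha^{1/(F-2)}$.
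\item[(iii)] If $F=2$, then $e^{-(5+2\log q)/\alpha}\le\rho_H(\alpha)\le e^{-c/\alpha}$.
\item[(iv)] If $F=1$, then $\rho_H(\alpha)=0$.
\end{enumerate}
Statements (ii)--(iv) remain true if the infimum is restricted to regular digraphs in which each edge of $H$ receives at least a fraction $c$ of the edges.
\end{theorem}

\begin{proof}
If $H$ has period $k\ge2$, then every purely $H$-structured digraph has a homomorphism $\varphi$ to the directed cycle on $\mathbb Z/k$. The vector $(e^{2\pi\iota\varphi(i)/k})_i$ is an eigenvector with eigenvalue $e^{2\pi\iota/k}$, which gives (i). The lower bounds in (ii) and (iii) are Theorem~\ref{thm:fuzzy} with $\delta=0$ and $k=F$.

For the upper bounds, take $c$ from Theorem~\ref{thm:construct}. Apply that theorem with $R=(c/\alpha)^{1/(F-2)}$ in (ii) and with $R=e^{c/\alpha}$ in (iii). Both values are at least $2$ for small $\alpha$. In (iv), take $\alpha_0=c$ and let $R\to\infty$.
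\end{proof}

\begin{remark}[Comparison with the SVD]\label{rem:svd}
Let $H$ be loopless, and let $G$ be regular and purely $H$-structured. The largest group $S$ contains no edge and has at least $n/q$ vertices. Hoffman's test vector $x=\one_S-(|S|/n)\one$ is orthogonal to $\one$ and satisfies
\[
\frac{x^*Bx}{x^*x}=-\frac{|S|}{n-|S|}\le-\frac1{q-1}.
\]
So the second singular value of $B$ is at least $1/(q-1)$, at every density. For $\Delta_1$, $\Delta_2$ and $\Delta_3$, our regular examples thus have second singular value at least $1/2$, while $\rho(G)\to0$ at a fixed density. For cyclic structure, \cite{KS} found advantages of eigenpairs over the SVD. For these triangles, only the SVD is guaranteed a signal.
\end{remark}

\section{Conclusions and Further Work}\label{sec:conc}

For a fixed strongly connected pattern and small density, the largest missing length of a closed walk determines how large an eigenvalue the pattern forces. Only periodic patterns force an eigenvalue whose size is independent of the density. Patterns with closed walks of lengths two and three force no eigenvalue bounded away from zero, even in regular digraphs of linear degree. These are worst-case statements about structure that spans the whole digraph. They do not prevent eigenvector methods from succeeding on random block models.

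Several constants remain to be found. For each triangle $\Delta_1,\Delta_2,\Delta_3$, one can ask for the supremum of the densities at which $\rho_H$ vanishes. Example~\ref{ex:complete} shows that it is at least $1/5$ for $\Delta_1$. When $F=2$, we do not know whether $\alpha\log\rho_H(\alpha)$ converges as $\alpha\to0$. We have also not determined how the constants in Theorem~\ref{thm:construct} depend on $H$, or the largest noise level allowed in Theorem~\ref{thm:fuzzy}.

\end{document}
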